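# Cramér–Rao-Induced Bounds for CANDECOMP/PARAFAC Decomposition in Õ(NR⁵) Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tichavský, Phan and Koldovský showed that the Cramér–Rao-induced bound (CRIB) on the angular error of a factor in a CP decomposition of order $N$ and rank $R$ can be computed in $O(NR^6)$ operations, if no factor matrix has two orthogonal columns. This paper lowers the cost to $O(NR^5)$, up to two logarithmic factors, with ordinary matrix multiplication. At this cost the bounds of all $NR$ factors are obtained together, for every stable decomposition, with a certified relative error. The cost depends only logarithmically on that error and on the conditioning. Fast matrix multiplication reduces the exponent of $R$ to $4.126$.

The method rests on a new inequality: after a block-diagonal normalization, the Fisher information matrix is within $O(R^2)$ of the identity in nuclear norm, whatever the order, the dimensions and the collinearity of the factors. The inequality is optimal up to a constant. Its proof uses strong subadditivity of the von Neumann entropy.

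**Index Terms:** Canonical polyadic decomposition; Cramér–Rao lower bound; computational complexity; preconditioning; entropy inequalities.

## I. Introduction

Multiway data in chemometrics, communications and machine learning are often modeled as a sum of a few rank-one tensors. The model is known as the canonical polyadic or CANDECOMP/PARAFAC (CP) decomposition [2]. Its factors usually have a physical meaning, so it matters how accurately they can be estimated in noise.

The Cramér–Rao bound for this problem goes back to Liu and Sidiropoulos [3]. Evaluating it requires the inverse of the Fisher information matrix, which is proportional to the Gauss–Newton Hessian. Phan, Tichavský and Cichocki [4] inverted the Hessian in $O(N^3R^6)$ operations. Tichavský, Phan and Koldovský [1, Theorem 4] obtained the induced bound on the angular error in $O(NR^6)$ operations, and [5] extended this to the whole inverse. The formula in [1] divides by the entries of the Gram matrices of the factors. It also inverts auxiliary matrices that can be singular for a stable decomposition.

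Another approach applies conjugate gradients to the Hessian without forming it [6], [7]. Even when all dimensions are reduced to $R$, termination is guaranteed only after $NR^2$ iterations. At $O(NR^3)$ operations per iteration, one linear system costs $O(N^2R^5)$. A factor $R$ is thus exchanged for a factor $N$.

This paper saves the factor $R$ while keeping the cost nearly linear in $N$, and it does so for the whole inverse. The main step is to show that the normalized Hessian has only $O(R^2)$ eigenvalues outside $[1/2,3/2]$, although its size grows with $N$. To our knowledge, no such bound independent of the order was known. The results are the following.

- All CRIBs of a stable decomposition are computed in $\tilde O(NR^5)$ operations, or $\tilde O(NR^{4.126})$ with fast matrix multiplication. With the bound $9/4$ on the matrix multiplication exponent [8], the method of [1] costs $NR^{4.5+o(1)}$.
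- Orthogonal and collinear columns need no perturbation or limit.
- For well-conditioned tensors of high order, a closed-form expression for the CRIB is accurate in most modes.
- Preconditioned conjugate gradients have an iteration bound that depends only on the rank, the conditioning and the accuracy.

As in [1], we count exact operations on real numbers. Square roots, comparisons and random draws have unit cost. Unlike the formula in [1], the new method has a prescribed relative error $\varepsilon$. The symbol $\tilde O$ hides $\log R\cdot\log(NR\kappa/\varepsilon)$, where $\kappa$ is a condition number defined below. Randomness affects the running time but not the error guarantee.

Section II presents the inequality and the main result. Section III treats two special cases, one of which shows that the inequality is optimal. Section IV gives an application to the Gauss–Newton method, and Section V concludes. The longer proofs are in the appendices.

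## II. Computation of the CRIB

### A. Cramér–Rao bound in normalized coordinates

Let $N\ge3$, $R\ge2$, $I_n\ge2$, and
$$
\mathcal Y=\sum_{r=1}^R w_r t_r,\qquad t_r=a_r^{(1)}\otimes\cdots\otimes a_r^{(N)},
$$
where $w_r\ne0$ and the $a_r^{(n)}\in\mathbb R^{I_n}$ are unit vectors. The tensor is observed in i.i.d. Gaussian noise of variance $\sigma^2$. Put $A_n=[a_1^{(n)},\dots,a_R^{(n)]}$ and $C_n=A_n^TA_n$. With $\circledast$ denoting the elementwise product, let
$$
\Gamma=\mathop{\circledast}_{k}C_k,\qquad \Gamma_n=\mathop{\circledast}_{k\ne n}C_k,\qquad \Gamma_{nm}=\mathop{\circledast}_{k\ne n,m}C_k .
$$
Let $P_V$ be the orthogonal projector onto $V=\operatorname{span}\{t_r\}$, and let $\Pi^\perp_{nr}=I-a_r^{(n)}a_r^{(n)T}$. Logarithms are natural. The eigenvalues $\lambda_k$ of a positive semidefinite matrix are listed in decreasing order and padded with zeros.

For $\Delta\in\mathbb R^{I_n\times R}$, let $J_n\Delta$ be the sum over $r$ of the tensors obtained from $t_r$ by replacing $a_r^{(n)}$ with the column $\Delta e_r$. Then $\|J_n\Delta\|^2=\operatorname{tr}(\Delta\Gamma_n\Delta^T)$. The Fisher information is the quadratic form
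$$
\sigma^{-2}\Big\|\sum_r\delta w_r\,t_r+\sum_nJ_n\Delta_n\Big\|^2,\qquad \Delta_ne_r=w_r\,\delta a_r^{(n)}\perp a_r^{(n)} . \tag{1}
$$
The decomposition is *stable* if this form is positive definite. In that case $\mathrm{CRIB}(a_r^{(n)})$ is the trace of the block of its inverse that belongs to $\delta a_r^{(n)}$. This is the quantity $\operatorname{tr}[\Pi_a^\perp\mathrm{CRLB}(a)]/\|a\|^2$ of [1, Theorem 2] for $a=w_ra_r^{(n)}$, because $\Pi_a^\perp\delta a=w_r\delta a_r^{(n)}$.

Suppose that all $\Gamma_n$ are nonsingular, and choose $T_n$ with $T_n\Gamma_nT_n^T=I$. The maps $E_nX_n=J_n(X_nT_n)$ are isometries whose ranges contain $V$. On tuples $X=(X_1,\dots,X_N)$, $X_n\in\mathbb R^{I_n\times R}$, define the *normalized Hessian*
$$
H=I+B,\qquad B_{nn}=0,\qquad B_{nm}=E_n^T(I-P_V)E_m\quad(n\ne m). \tag{2}
$$
Let $\Theta_{nr}$ be the positive semidefinite operator with
$$
\langle X,\Theta_{nr}X\rangle=\|\Pi_{nr}^\perp X_nT_ne_r\|^2 .
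$$
It equals $g_{nr}=[\Gamma_n^{-1}]_{rr}$ times an orthogonal projector of rank $I_n-1$ in the $n$th block. Finally, put $\mathcal U=\{X: E_nX_n\perp V\text{ for all }n\}$. Then
$$
B=0\ \text{ on }\mathcal U^\perp,\qquad \langle X,HX\rangle=\Big\|\sum_nE_nX_n\Big\|^2\ \text{ for }X\in\mathcal U. \tag{3}
$$
In particular, $H\succeq0$. The first theorem restates the bound of [1] in these coordinates.

**Theorem 1.** The decomposition is stable if and only if all $\Gamma_n$ and $H$ are nonsingular. In that case
$$
\mathrm{CRIB}(a_r^{(n)})=\frac{\sigma^2}{w_r^2}\operatorname{tr}(\Theta_{nr}H^{-1}), \tag{4}
$$
and $\kappa=\|H^{-1}\|$ satisfies
$$
1\le\kappa\le R\sum_{n,r}\frac{w_r^2}{\sigma^2}\,\mathrm{CRIB}(a_r^{(n)}). \tag{5}
$$

**Proof.** Every $\Delta$ splits uniquely as $\Delta^\perp+A_n\operatorname{diag}(b)$, where $\Delta^\perp e_r=\Pi^\perp_{nr}\Delta e_r$. Moreover, $J_n(A_n\operatorname{diag}(b))=\sum_r b_rt_r$. Suppose $\Gamma_nc=0$ with $c_r\ne0$, and take a nonzero $u\perp a_r^{(n)}$. Splitting $\Delta=uc^T$ gives a nonzero null vector of (1).

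Now let all $\Gamma_n$ be nonsingular, so that the $t_r$ are independent. Eliminating $\delta w$ from (1) leaves $\sigma^{-2}\|(I-P_V)\sum_nJ_n\Delta_n\|^2$. This form and the vectors $\Pi^\perp_{nr}\Delta_ne_r$ are unchanged when $A_n\operatorname{diag}(b)$ is added to $\Delta_n$. We may therefore use the representatives $\Delta_n=X_nT_n$ with $X\in\mathcal U$, on which the form is $\sigma^{-2}\langle X,HX\rangle$. Since $H=I$ and $\Theta_{nr}=0$ on $\mathcal U^\perp$, the equivalence and (4) follow.

The restriction of $B$ to $\mathcal U$ has trace zero. Hence the smallest eigenvalue of $H$ is at most one and is attained on $\mathcal U$. For $X\in\mathcal U$,
$$
\|X_n\|_F^2=\|(I-P_V)J_n\Delta_n^\perp\|^2\le\|\Gamma_n\|\,\|\Delta_n^\perp\|_F^2\le R\|\Delta_n^\perp\|_F^2 .
$$
Thus $R\sum_{n,r}\Theta_{nr}$ dominates the projector onto $\mathcal U$, which gives (5). ∎

By (5), $\log\kappa$ exceeds the logarithm of the largest normalized CRIB by at most $\log(NR^2)$. The number $\kappa$ does not depend on the weights $w_r$. A related condition number, with a different normalization, is studied in [10].

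If $I_n>R$, a rotation makes all rows of $A_n$ after the $R$th zero. The corresponding rows of $X_n$ lie in the kernel of $B$. Deleting them leaves $\kappa$ unchanged and lowers the trace in (4) by exactly $(I_n-R)g_{nr}$; compare [11]. In the algorithm we therefore assume $I_n\le R$, so that $H$ has size $p\le NR^2$.

### B. A bound independent of the tensor order

Let $\|B\|_*$ denote the sum of the absolute values of the eigenvalues of $B$.

**Theorem 2.** If all $\Gamma_n$ are nonsingular, then
$$
\lambda_k(H)\le3+\frac{12R\log R}{\sqrt k\,\log(1+\sqrt k/2)}\qquad(k\ge1), \tag{6}
$$
and
$$
\|H-I\|_*\le300R^2 . \tag{7}
$$

**Proof.** See Appendix B.

We call the eigenvalues of $H$ outside $[1/2,3/2]$ *outliers*. By (7), there are at most $600R^2$ of them.

The Hessian is known to be block diagonal up to a term of rank $O(R^2)$ [1, Appendix B]. This alone does not limit the number of outliers. For example, the $N\times N$ matrix $\delta I+(1-\delta)\mathbf 1\mathbf 1^T$ has unit diagonal and is diagonal up to rank one, yet $N-1$ of its eigenvalues equal $\delta$. The entropy argument in Appendix B shows that CP models cannot behave in this way.

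### C. Fast evaluation of the bound

A short Neumann series inverts $H$ away from the outliers. The outliers are handled by one auxiliary matrix whose size does not depend on $N$. Polynomial approximation with deflation is familiar from trace estimation [12]. The auxiliary space is built as in randomized subspace iteration [13], and solving a sparsely sketched system by an inner iteration appears in [14].

**Theorem 3.** Consider a stable decomposition. Let $d\ge1$ be an integer, let $\Omega$ be a $p\times q$ matrix, and let $\Lambda$ be diagonal with entries in $(0,4^{-d}]$. Put
$$
M=\Omega^TB^dHB^d\Omega+\Lambda,\qquad 
Z=\sum_{j=0}^{2d-1}(-B)^j+B^{2d}\Omega M^{-1}\Omega^TB^{2d}, \tag{8}
$$
and $\eta=p-\operatorname{tr}(HZ)$.

1. It always holds that $(1-\eta)H^{-1}\preceq Z\preceq H^{-1}$.
2. Suppose that the rows of $\Omega$ have unit norm and that $\|\Omega^Tx\|\ge\|x\|/2$ for all $x$ in the span of the outlier eigenvectors. Then $\eta\le18\kappa p^24^{-d}$.

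**Proof.** We have $H^{-1}-\sum_{j<2d}(-B)^j=B^dH^{-1}B^d$. Completing the square therefore gives, for every $y$,
$$
y^T(H^{-1}-Z)y=\min_z\Big\{\|H^{1/2}B^d(H^{-1}y-\Omega z)\|^2+z^T\Lambda z\Big\}. \tag{9}
$$
Hence $I-H^{1/2}ZH^{1/2}$ is positive semidefinite. Its trace is $\eta$, which proves part 1.

Let the columns of $U$ be an orthonormal basis of the outlier space. Put $\Phi=(U^T\Omega)^+U^T$, or $\Phi=0$ if there are no outliers. The hypotheses give
$$
\|\Phi\|\le2,\qquad U^T(I-\Omega\Phi)=0,\qquad\|I-\Omega\Phi\|\le3\sqrt p .
$$
On the orthogonal complement of the outlier space, $\|H^{1/2}B^dx\|^2\le\frac32 4^{-d}\|x\|^2$. The choice $z=\Phi H^{-1}y$ thus bounds (9) by
$$
\big(\tfrac{27}2p+4\big)4^{-d}\|H^{-1}y\|^2\le18\kappa p\,4^{-d}\,y^TH^{-1}y .
$$
So all $p$ eigenvalues of $I-H^{1/2}ZH^{1/2}$ are at most $18\kappa p4^{-d}$. ∎

The number $\eta$ can be computed without knowing $H^{-1}$ or $\kappa$, so it certifies the accuracy of $Z$.

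Let $\tau(R)\ge R^3$ bound the cost of a matrix product with dimensions $R,R,R^2$ in any order. Ordinary multiplication gives $\tau(R)=O(R^4)$. Uznański [9], building on [8], proved $\tau(R)=O(R^{25/8+\delta})$ for every $\delta>0$.

**Theorem 4 (Main result).** There is a randomized algorithm that takes $0<\varepsilon<1$ and the data $C_n,I_n,w_r,\sigma^2$ of any stable decomposition, stops with probability one, and returns numbers $b_{nr}$ such that
$$
(1-\varepsilon)\,\mathrm{CRIB}(a_r^{(n)})\le b_{nr}\le\mathrm{CRIB}(a_r^{(n)})\qquad\text{for all }n,r. \tag{10}
$$
Its expected number of operations is $O\big(NR\,\tau(R)\log R\,\log(NR\kappa/\varepsilon)\big)$. With ordinary matrix multiplication this is
$$
O\Big(NR^5\,\log R\,\log\frac{NR\kappa}{\varepsilon}\Big),
$$
and with fast multiplication it is $O\big(NR^{4.126}\log(N\kappa/\varepsilon)\big)$.

The algorithm also returns a matrix $Z$ with $(1-\varepsilon)H^{-1}\preceq Z\preceq H^{-1}$. This matrix is given as a block-diagonal matrix plus an expected number $O(R^2\log(NR\kappa/\varepsilon))$ of rank-one terms.

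**Proof.** See Appendix C.

The error in (10) is one-sided, so each $b_{nr}$ is a valid lower bound wherever the CRIB is.

## III. Special cases

### A. Two factor matrices with orthogonal columns

Let $A_1=A_2=I_R$ and $\gamma_{rs}=\Gamma_{12}(r,s)$. Then $\Gamma=\Gamma_n=I$ for all $n$, and $\Gamma_{nm}=I$ unless $\{n,m\}=\{1,2\}$. With $T_n=I$, formula (17) of Appendix C gives
$$
\langle X,BX\rangle=2\sum_{r\ne s}\gamma_{rs}X_1(s,r)X_2(r,s).
$$
Each ordered pair $r\ne s$ contributes the eigenvalues $\pm\gamma_{rs}$ to $B$, and all other eigenvalues vanish. The decomposition is stable exactly when $|\gamma_{rs}|<1$ for all $r\neq s$. Equation (4) becomes
$$
\mathrm{CRIB}(a_r^{(1)})=\frac{\sigma^2}{w_r^2}\sum_{s\ne r}\frac1{1-\gamma_{rs}^2},
$$
in agreement with [1, Theorem 7].

Choose the columns of each remaining factor matrix pairwise nonparallel but close to a common vector. Then there are $2R(R-1)$ outliers, and $\|B\|_*$ is arbitrarily close to $2R(R-1)$. Thus the order $R^2$ in (7) cannot be improved for any $N\ge3$.

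### B. Tensors of high order

If the other factor matrices were known, the bound for $a_r^{(n)}$ would be $\sigma^2g_{nr}(I_n-1)/w_r^2$. The next theorem limits the loss from not knowing them, summed over all modes.

**Theorem 5.** For a stable decomposition, write
$$
\mathrm{CRIB}(a_r^{(n)})=\frac{\sigma^2g_{nr}}{w_r^2}\,(I_n-1+\xi_{nr}).
$$
Then $\xi_{nr}\ge0$ and $\sum_{n}\max_r\xi_{nr}\le150\kappa R^2$.

**Proof.** Since $H_{nn}=I$, the matrix $[H^{-1}]_{nn}-I$ is positive semidefinite. By (4), $\xi_{nr}$ is its trace against the projector $\Theta_{nr}/g_{nr}$. Hence $\xi_{nr}\ge0$, and
$$
\sum_n\max_r\xi_{nr}\le\operatorname{tr}(H^{-1}-I)\le\kappa\operatorname{tr}(I-H)_+=\frac\kappa2\|B\|_* .
$$
Here $(\cdot)_+$ is the positive part, and the equality uses $\operatorname{tr}B=0$. Now apply (7). ∎

Consequently, in all but $150\kappa R^2/\varepsilon$ modes, the closed form with $\xi_{nr}=0$ has relative error at most $\varepsilon/(I_n-1)$ for every $r$.

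## IV. Application to the Gauss–Newton method

The Gauss–Newton equations are commonly solved by conjugate gradients, preconditioned with the diagonal blocks $\Gamma_n\otimes I$ of the Hessian [6], [7].

**Theorem 6.** At a stable decomposition, this method reduces the error of the undamped equations, measured in the energy seminorm, by the factor $\varepsilon$ in $O(R^2\log(2\kappa)+\log(1/\varepsilon))$ iterations.

**Proof.** The preconditioned matrix has the blocks $E_n^TE_m$. It equals $H$ on $\mathcal U$ and has only the eigenvalues $0$ and $N$ on $\mathcal U^\perp$. The equations are consistent, so the eigenvalue $0$ plays no role. As in [20], consider the residual polynomial
$$
(1-x/N)\,(1-x)^t\prod_{\text{outliers }\lambda}(1-x/\lambda).
$$
It equals one at $0$ and vanishes at $N$ and at the outliers. On $[1/2,3/2]$ its modulus is at most $2^{-t}(2\kappa)^{600R^2}$. Choose $t$ to make this at most $\varepsilon$, and use the optimality of conjugate gradients among residual polynomials of the same degree. ∎

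## V. Conclusions

The total coupling between the modes of a rank-$R$ CP model is $O(R^2)$, however many modes there are. As a result, all CRIBs and the inverse of the normalized Hessian can be computed to a certified accuracy in $\tilde O(NR^5)$ operations, under the sole assumption of stability.

The results are asymptotic. The constants have not been optimized, and rounding errors have not been analyzed. It remains open whether (7) holds with $2R(R-1)$ on the right-hand side, and whether the factor $\log(\kappa/\varepsilon)$ can be removed from Theorem 4.

## Appendix A

**Strong subadditivity** (Lieb and Ruskai [18]). Let $\varrho\succeq0$ have trace one on a tensor product of $m$ finite-dimensional Hilbert spaces. For $T\subseteq[m]=\{1,\dots,m\}$, let $\varrho_T$ be its partial trace over the factors outside $T$, and let $h(T)=-\operatorname{tr}\varrho_T\log\varrho_T$. Then
$$
h(T\cup T')+h(T\cap T')\le h(T)+h(T').
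$$
Taking $T=[j]$ and $T'=[m]\setminus\{j\}$, and summing over $j$, gives Han's inequality
$$
\sum_{j=1}^m\big(h([m])-h([m]\setminus\{j\})\big)\le h([m]). \tag{11}
$$

**Sparse subspace embeddings** (Cohen [17]). For all $p$ and all $k\ge2$, there is a random $p\times q$ matrix $\Omega$ with $q=O(k\log k)$ and the following properties. Each row has $s=O(\log k)$ randomly placed nonzero entries, equal to $\pm s^{-1/2}$. For any fixed subspace of dimension at most $k$, with probability at least $0.9$, all its vectors satisfy $\|\Omega^Tx\|\ge\|x\|/2$.

## Appendix B

**Proof of Theorem 2**

For $S\subseteq[N]$, let $\mathcal H_S=\bigotimes_{n\in S}\mathbb R^{I_n}$, with $\mathcal H_\emptyset=\mathbb R$. Let $V_S\subseteq\mathcal H_S$ be the span of the $R$ vectors $\bigotimes_{n\in S}a_r^{(n)}$, and let $\Pi_S$ be the orthogonal projector onto $V_S$. Define
$$
Q_S=I_{\mathcal H_S}\otimes\Pi_{S^c},\qquad P_S=Q_S-P_V,\qquad P_n=P_{\{n\}},\qquad\mathcal P=\sum_nP_n .
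$$
We have $Q_{\{n\}}=E_nE_n^T$. The range of $Q_S$ contains $V$ and the range of $E_n$ for each $n\in S$. Thus $P_S$ is an orthogonal projector, and $P_n\preceq P_S$ for $n\in S$. By (3), $\mathcal P$ has the same nonzero eigenvalues as $H$ restricted to $\mathcal U$. Therefore
$$
\lambda_k(H)\le\max\{1,\lambda_k(\mathcal P)\}. \tag{12}
$$

*Step 1: only the largest $R^2$ eigenvalues matter.* Let $B^S$ retain the blocks $B_{nm}$ with exactly one of $n,m$ in $S$. For $n\in S$ and $m\notin S$,
$$
B_{nm}=E_n^TQ_S(I-P_V)Q_{S^c}E_m=E_n^T(\Pi_S\otimes\Pi_{S^c}-P_V)E_m .
$$
The middle factor does not depend on $n,m$, and it has rank at most $R^2$ because $V\subseteq V_S\otimes V_{S^c}$. So $B^S$ has at most $R^2$ positive eigenvalues, and its spectrum is symmetric about zero.

Let $\Sigma$ change the signs of the blocks in $S$. Then $2B^S=H-\Sigma H\Sigma\preceq H$. Hence the $k$th positive eigenvalue of $B^S$ is at most $\lambda_k(H)/2$, as in [21]. For a uniformly random $S$, the usual decoupling identity $B=2\,\mathbb E B^S$ holds. It follows that
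$$
\|B\|_*\le2\,\mathbb E\|B^S\|_*\le2\sum_{k\le R^2}\lambda_k(H). \tag{13}
$$

*Step 2: large eigenvalues force random groups of modes to overlap.* Fix $k$ and put $\lambda=\lambda_k(\mathcal P)$. In proving (6) we may assume $\lambda\ge3$, by (12). Let $K=\lfloor\lambda/3\rfloor+1\ge2$. Assign each mode independently and uniformly to one of the groups $S_1,\dots,S_K$, which may be empty.

Let $f$ be a unit eigenvector of $\mathcal P$ with eigenvalue $\theta\ge\lambda$. The vector $y=\sum_{n\in S_1}P_nf$ lies in the range of $P_{S_1}$. Since $\sum_nP_nf=\theta f$ and $\sum_n\|P_nf\|^2=\theta$,
$$
\mathbb E\langle P_{S_1}f,y\rangle=\frac\theta K,\qquad\mathbb E\|y\|^2=\frac{\theta^2+(K-1)\theta}{K^2}.
$$
The Cauchy–Schwarz inequality gives
$$
\mathbb E\|P_{S_1}f\|^2\ge\frac\theta{\theta+K-1}\ge\frac34 .
$$
The same holds for $S_2$. Summing over $k$ orthonormal eigenvectors and using Ky Fan's maximum principle yields
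$$
\mathbb E\sum_{j\le k}\lambda_j(P_{S_1}+P_{S_2})\ge\tfrac32k .
$$
The nonzero eigenvalues of $P_{S_1}+P_{S_2}$ are those of $\begin{pmatrix}I&G\\G^T&I\end{pmatrix}$, where $G$ contains the inner products between orthonormal bases of the two ranges. The $j$th eigenvalue is at most one plus the $j$th singular value of $G$. With $\nu=\|G\|_F$, the sum above is therefore at most $k+\sqrt k\,\nu$. Consequently
$$
\mathbb E\nu\ge\sqrt k/2,\qquad\text{where }\ \nu^2=\operatorname{tr}(P_{S_1}P_{S_2}). \tag{14}
$$

*Step 3: the overlap in terms of partial traces.* Write $\operatorname{tr}_S$ for the partial trace over $\mathcal H_S$, and put
$$
\rho=\operatorname{tr}_{S_2}\Pi_{S_1^c},\qquad\rho'=\operatorname{tr}_{S_1}\Pi_{S_2^c}.
$$
Both are positive semidefinite operators on $\mathcal H_{(S_1\cup S_2)^c}$. Since $Q_{S_i}$ acts as the identity on $\mathcal H_{S_i}$ and $\dim V=R$,
$$
\nu^2=\operatorname{tr}(Q_{S_1}Q_{S_2})-R=\operatorname{tr}(\rho\rho')-R .
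$$

Let $R_i=\dim V_{S_i^c}\le R$, so that $\operatorname{tr}\rho=R_1$. The space $V_{S_1^c}$ has a basis of $R_1$ product vectors. The range of $\rho$ lies in the span of these vectors with their factors in $S_2$ removed. Hence $\operatorname{rank}\rho\le R_1$. This is where it is essential that the terms of the model have rank one.

Let $x_1\ge\dots\ge x_{R_1}\ge0$ be the leading eigenvalues of $\rho$; their sum is $R_1$. Define $x'_1\ge\dots\ge x'_{R_2}$ from $\rho'$ in the same way, and put
$$
\mu=\Big(\sum_{i\le R_1}(x_i-1)^2\Big)^{1/2},\qquad\mu'=\Big(\sum_{i\le R_2}(x_i'-1)^2\Big)^{1/2}.
$$
If $R_1\le R_2$, von Neumann's trace inequality gives
$$
\operatorname{tr}(\rho\rho')\le\sum_{i\le R_1}x_ix_i'=\sum_{i\le R_1}(x_i-1)(x_i'-1)+\sum_{i\le R_1}x_i'\le\mu\mu'+R .
$$
The case $R_2\le R_1$ is symmetric. Thus $\nu\le\sqrt{\mu\mu'}\le(\mu+\mu')/2$. Since $\mu$ and $\mu'$ have the same distribution, (14) implies
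$$
\mathbb E\mu\ge\sqrt k/2. \tag{15}
$$

*Step 4: entropy limits the overlap.* This step is modeled on the entropy proof of the edge-isoperimetric inequality for the cube [19, Chapter 4]. Apply (11) to $\varrho=\Pi_{S_1^c}/R_1$ on $\mathcal H_{S_2}\otimes\dots\otimes\mathcal H_{S_K}$. Its entropy is $\log R_1$. For $j\ge2$, put $\rho_j=\operatorname{tr}_{S_j}\Pi_{S_1^c}$. The entropy of $\rho_j/R_1$ is $\log R_1-\operatorname{tr}(\rho_j\log\rho_j)/R_1$. Thus (11) reads
$$
\sum_{j=2}^K\operatorname{tr}(\rho_j\log\rho_j)\le R_1\log R_1\le R\log R .
$$
The summands are identically distributed, and $\rho_2=\rho$. Hence
$$
\mathbb E\operatorname{tr}(\rho\log\rho)\le\frac{R\log R}{K-1}. \tag{16}
$$

For $u\ge-1$, let
$$
\phi(u)=(1+u)\log(1+u)-u=u^2\int_0^1\frac{1-t}{1+tu}\,dt .
$$
The integral decreases in $u$. Since $x_i-1\le\mu$ and $\sum_{i\le R_1}(x_i-1)=0$,
$$
\operatorname{tr}(\rho\log\rho)=\sum_{i\le R_1}\phi(x_i-1)\ge\phi(\mu).
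$$
The function $\phi$ is convex and increasing on $[0,\infty)$. By Jensen's inequality, (15) and (16) give $\phi(\sqrt k/2)\le R\log R/(K-1)$. Therefore
$$
\lambda<3K\le3+\frac{3R\log R}{\phi(\sqrt k/2)} .
$$
For $u\ge0$, concavity of the logarithm gives $\phi(u)=\int_0^u\log(1+t)\,dt\ge\frac u2\log(1+u)$. Together with (12), this proves (6).

*Step 5: summation.* For $k\le R$, use $\log(1+\sqrt k/2)\ge\log\frac32$. For $k>R$, use $1+\sqrt k/2\ge R^{1/4}$. Since $\sum_{k\le m}k^{-1/2}\le2\sqrt m$ and $\log R\le(2/e)\sqrt R$,
$$
\sum_{k\le R^2}\frac{\log R}{\sqrt k\log(1+\sqrt k/2)}\le\frac{2\sqrt R\log R}{\log(3/2)}+8R\le12R .
$$
So (6) gives $\sum_{k\le R^2}\lambda_k(H)\le147R^2$, and (7) follows from (13). ∎

## Appendix C

**Proof of Theorem 4**

Cholesky factorizations give matrices $A_n$ with at most $R$ rows, the matrices $T_n$, the numbers $g_{nr}$ and $\Gamma^{-1}$ in $O(NR^3)$ operations. Products over all modes but one are obtained from prefix and suffix products, without division. Write $\tau=\tau(R)$.

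One round of the algorithm uses an integer $d\ge\log R$. Draw $\Omega$ as in Appendix A with $k=600R^2$, and append zero columns so that $R$ divides $q=O(R^2\log R)$. Draw the entries of $\Lambda$ independently and uniformly from $(0,4^{-d}]$. Steps 1–4 show how to evaluate (8).

*Step 1: structure of $B$.* For a tuple $X$, put $F_n=A_n^TX_nT_n$ and $z_n=(\Gamma_n\circledast F_n)\mathbf 1$. The $r$th entry of $z_n$ is $\langle t_r,E_nX_n\rangle$. Use primes for a second tuple. Expanding (2) gives, for $n\ne m$,
$$
\langle X_n,B_{nm}X_m'\rangle=\sum_{r,s}\Gamma_{nm}(r,s)F_n(s,r)F_m'(r,s)-z_n^T\Gamma^{-1}z_m' . \tag{17}
$$

We extend the splitting of [1, Appendix B] to Gram matrices with zero entries. There are symmetric $R\times R$ matrices $\alpha_n,\beta_n$ such that
$$
\Gamma_{nm}=\alpha_n\circledast\beta_m+\beta_n\circledast\alpha_m\qquad(n\ne m).
$$
To construct their entries at $(r,s)$, put $c_n=C_n(r,s)$.

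- If no $c_n$ vanishes, take $\alpha_n(r,s)=1/c_n$ and $\beta_n(r,s)=\Gamma(r,s)/(2c_n)$.
- Otherwise, let $\ell$ be the first index with $c_\ell=0$. Take $\alpha_n(r,s)=\delta_{n\ell}$, $\beta_\ell(r,s)=0$, and $\beta_n(r,s)=\Gamma_{\ell n}(r,s)$ for $n\ne\ell$.

This costs $O(NR^2)$ operations. Define matrices $L_1,L_2$, each with $2R^2+R$ columns, by
$$
L_1^TX=\sum_n\big(\alpha_n\circledast F_n^T,\ \beta_n\circledast F_n^T,\ -\Gamma^{-1}z_n\big),\qquad
L_2^TX=\sum_n\big(\beta_n\circledast F_n,\ \alpha_n\circledast F_n,\ z_n\big).
$$
The matrix $L_1L_2^T$ is symmetric, and by (17) its off-diagonal blocks are those of $B$. Hence
$$
B=D+L_1L_2^T,
$$
where $D$ is minus the block-diagonal part of $L_1L_2^T$.

Call a *batch* the application of one of $B$, $D$, $L_1$, $L_2$ or $X\mapsto(X_nT_n)_n$ to $R$ vectors. In each mode, a batch needs a constant number of multiplications of $R$ stacked matrices by $A_n$, $T_n$ or their transposes, and $O(R^3)$ other operations. A batch therefore costs $O(N\tau)$.

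*Step 2: the polynomial term.* Let $\psi(x)=\sum_{j<2d}(-x)^j$. As in [15], the identity $B^j-D^j=\sum_{i<j}B^i(B-D)D^{j-1-i}$ gives
$$
\psi(B)=\psi(D)-\sum_{i=0}^{2d-2}\big[(-B)^iL_1\big]\Big[\sum_{j=0}^{2d-2-i}(-D)^jL_2\Big]^T. \tag{18}
$$
Successive multiplications and partial sums produce all bracketed matrices in $O(dR)$ batches. They supply $O(dR^2)$ rank-one terms.

For $j\le R^2$, let $u_j$ have the $j$th coordinate vector in every block, and zero in blocks of size less than $j$. Since $\psi(D)$ is block diagonal, the vectors $\psi(D)u_j$ list all its blocks. They take $O(dR)$ further batches. Equation (18) is a polynomial identity, so it requires neither a bound on $D$ nor invertibility of $I+D$.

*Step 3: the outlier term.* We factor $M^{-1}$ by the block conjugate-direction recurrence [16], without forming $M$. Draw a $q\times R$ matrix $W_0$ with independent entries uniform on $[0,1]$, and set
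$$
W_{j+1}=MW_j-\sum_{i=\max(0,j-1)}^{j}W_i(W_i^TMW_i)^{-1}(MW_i)^T(MW_j).
$$

Almost surely, $[W_0,MW_0,\dots,M^{q/R-1}W_0]$ is nonsingular. To see this, note that the discriminant of the characteristic polynomial of $M$ is a polynomial in the entries of $\Lambda$. It is nonzero when these entries are sufficiently far apart, so it is not the zero polynomial. Hence $M$ has simple eigenvalues almost surely. Split its eigenvectors into $R$ groups of size $q/R$, and let each column of $W_0$ be the sum of one group. For this choice, the determinant in question is, up to sign, a product of nonzero Vandermonde determinants. It is a polynomial in $W_0$, so it is nonzero for almost every $W_0$.

By induction, the recurrence is block Gram–Schmidt orthogonalization of this nonsingular matrix in the inner product defined by $M\succ0$. The terms with $i\le j-2$ vanish because the columns of $MW_i$ lie in the span of $W_0,\dots,W_{i+1}$. Thus all the inverses exist, and
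$$
M^{-1}=\sum_{j=0}^{q/R-1}W_j(W_j^TMW_j)^{-1}W_j^T .
$$

There are $O(R\log R)$ steps. Each uses $O(d)$ batches, $O(NR^3\log R)$ operations for $\Omega$ and $\Omega^T$, and $O(\tau\log R)$ operations for the remaining products and the inverse. Applying $B^{2d}\Omega$ to $W_j$ and to $W_j(W_j^TMW_j)^{-1}$ has the same cost. This expresses the second term of $Z$ as $q$ rank-one terms in $O(dNR\tau\log R)$ operations.

*Step 4: the certificate and the bounds.* We now have $Z=\psi(D)+\sum_ix_iy_i^T$, with $O(dR^2)$ terms in the sum. Since $H_{nn}=I$,
$$
\eta=p-\operatorname{tr}\psi(D)-\sum_iy_i^THx_i ,
$$
which takes $O(dR)$ batches.

If the vectors $x,y$ represent tuples $X,X'$, then
$$
\operatorname{tr}(\Theta_{nr}xy^T)=\langle\Pi^\perp_{nr}X_nT_ne_r,\ X_n'T_ne_r\rangle .
$$
After the multiplications by $T_n$, this costs $O(R)$ for each pair $(n,r)$. The term $\psi(D)$ is handled in the same way: its diagonal blocks equal those of $\sum_j(\psi(D)u_j)u_j^T$, and $\Theta_{nr}$ involves only one diagonal block. Hence all numbers
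$$
b_{nr}=\frac{\sigma^2}{w_r^2}\Big[\operatorname{tr}(\Theta_{nr}Z)+\max(I_n-R,0)\,g_{nr}\Big]
$$
are found in $O(dNR\tau)$ operations. Here $I_n$ is the original dimension. If $\eta\le\varepsilon$, then (4) and part 1 of Theorem 3 give (10) and the stated bounds on $Z$.

*Step 5: expected cost.* Start with $d=\lceil\log(NR/\varepsilon)\rceil$. Stop if $\eta\le\varepsilon$; otherwise double $d$ and repeat with new random matrices. A round costs $O(dNR\tau\log R)$.

By Theorem 2, the outlier space has dimension at most $600R^2$. By Appendix A and part 2 of Theorem 3, a round succeeds with probability at least $0.9$ whenever
$$
d\ge\log_4(18\kappa p^2/\varepsilon)=O(\log(NR\kappa/\varepsilon)).
$$
The cost bounds of the rounds up to the first such $d$ form a geometric sum. The $j$th round after that has a cost bound $2^j$ times as large and is reached with probability at most $10^{-j}$. The expected sum of all values of $d$ is therefore $O(\log(NR\kappa/\varepsilon))$. This gives both the operation count and the number of rank-one terms. ∎

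## References

[1] P. Tichavský, A. H. Phan, and Z. Koldovský, "Cramér-Rao-induced bounds for CANDECOMP/PARAFAC tensor decomposition," *IEEE Trans. Signal Process.*, vol. 61, no. 8, 2013; arXiv:1209.3215.

[2] N. D. Sidiropoulos, L. De Lathauwer, X. Fu, K. Huang, E. E. Papalexakis, and C. Faloutsos, "Tensor decomposition for signal processing and machine learning," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[3] X. Liu and N. D. Sidiropoulos, "Cramér-Rao lower bounds for low-rank decomposition of multidimensional arrays," *IEEE Trans. Signal Process.*, vol. 49, 2001.

[4] A. H. Phan, P. Tichavský, and A. Cichocki, "Low complexity damped Gauss-Newton algorithms for CANDECOMP/PARAFAC," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

[5] P. Tichavský, A. H. Phan, and A. Cichocki, "A further improvement of a fast damped Gauss-Newton algorithm for CANDECOMP-PARAFAC tensor decomposition," *Proc. ICASSP*, 2013.

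[6] L. Sorber, M. Van Barel, and L. De Lathauwer, "Optimization-based algorithms for tensor decompositions: canonical polyadic decomposition, decomposition in rank-$(L_r,L_r,1)$ terms, and a new generalization," *SIAM J. Optim.*, vol. 23, 2013.

[7] N. Singh, L. Ma, H. Yang, and E. Solomonik, "Comparison of accuracy and scalability of Gauss-Newton and alternating least squares for CP decomposition," arXiv:1910.12331.

[8] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, github.com/openai/math, 2026.

[9] P. Uznański, "Rectangular matrix multiplication from polynomial products," arXiv:2610.10494.

[10] N. Vannieuwenhoven, "A condition number for the tensor rank decomposition," arXiv:1604.00052.

[11] N. Dewaele, P. Breiding, and N. Vannieuwenhoven, "The condition number of many tensor decompositions is invariant under Tucker compression," arXiv:2106.13034.

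[12] P. Lashomb, R. B. Morgan, T. Whyte, and W. Wilcox, "Multi-polynomial Monte Carlo for trace estimation in lattice QCD," arXiv:2306.09559.

[13] N. Halko, P. G. Martinsson, and J. A. Tropp, "Finding structure with randomness," *SIAM Review*, vol. 53, 2011.

[14] M. Dereziński, C. Musco, and J. Yang, "Faster linear systems and matrix norm approximation via multi-level sketched preconditioning," *Proc. SODA*, 2025.

[15] B. Beckermann, D. Kressner, and M. Schweitzer, "Low-rank updates of matrix functions," *SIAM J. Matrix Anal. Appl.*, vol. 39, 2018.

[16] D. P. O'Leary, "The block conjugate gradient algorithm and related methods," *Linear Algebra Appl.*, vol. 29, 1980.

[17] M. B. Cohen, "Nearly tight oblivious subspace embeddings by trace inequalities," *Proc. SODA*, 2016.

[18] E. H. Lieb and M. B. Ruskai, "Proof of the strong subadditivity of quantum-mechanical entropy," *J. Math. Phys.*, vol. 14, 1973.

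[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[20] O. Axelsson and G. Lindskog, "On the rate of convergence of the preconditioned conjugate gradient method," *Numer. Math.*, vol. 48, 1986.

[21] Y. Tao, "More results on singular value inequalities of matrices," *Linear Algebra Appl.*, vol. 416, 2006.
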